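# Smooth Augmented Lagrangians and the Limits of Their Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonquadratic augmented Lagrangians are used for inequality constraints because they make the subproblems twice differentiable. We determine how much acceleration this smoothness costs. We allow every randomized method whose $k$-th subproblem uses an adaptively chosen convex penalty with an $s!\,\eta_k^s$-Lipschitz $s$-th derivative, and we measure constraint violation in the $\ell_q$ norm. If $q<s+1$, no such method has a dimension-free rate. If $q\ge s+1$, the optimal rate is $1/(\sum_{k=0}^{T-1}\eta_k^{1/\alpha})^{\alpha}$ with $\alpha=1+\frac2s-\frac{s+1}{sq}$, up to a constant factor for $q=s+1$ and up to logarithms of $T$ otherwise. For penalties with a fixed Hessian Lipschitz constant, the optimal rate is thus $T^{-3/2}$ in $\ell_3$ and about $T^{-2}$ in $\ell_\infty$, and there is none in $\ell_2$. The upper bounds use only Bregman augmented Lagrangian subproblems with a power kernel.

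## 1 Introduction

We consider convex programs with linear inequality constraints,

$$
f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax\le b, \tag{1}
$$

where $\mathcal X\subseteq\mathbb R^n$ and $A\in\mathbb R^{m\times n}$. A multiplier method replaces (1) by a sequence of subproblems

$$
x_{k+1}\in\arg\min_{x\in\mathcal X}\{f(x)+P_k(Ax-b)\}. \tag{2}
$$

The classical augmented Lagrangian method (ALM) takes $P_k(u)=\frac1{2\eta_k}\|[y_k+\eta_ku]_+\|_2^2$, where $y_k$ is a multiplier estimate [1]. It can be accelerated by Güler's scheme [2], but its penalty has a discontinuous Hessian. The Bregman augmented Lagrangian method (BALM) [3, 4] takes

$$
P_k(u)=\max_{\lambda\ge0}\Big\{\lambda^\top u-\frac1{\eta_k}D_h(\lambda,y_k)\Big\}, \tag{3}
$$

where $D_h(\lambda,y)=h(\lambda)-h(y)-\nabla h(y)^\top(\lambda-y)$. Suitable kernels $h$ give twice differentiable penalties, which are convenient for Newton's method. Examples are the exponential [5], cubic [6] and integrated softplus [7] penalties.

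Yan and He [8] motivate BALM by this smoothness and construct an accelerated version. Its dual rate is $O(1/(\sum_k\sqrt{\eta_k})^2)$, and its primal rate is $O(\ln T/T^2)$ for constant $\eta_k$. They assume the triangle scaling property

$$
D_h\big((1-\theta)\lambda+\theta z,\,(1-\theta)\lambda+\theta v\big)\le G\theta^2D_h(z,v).
$$

This assumption conflicts with the motivation. Let $h=\sum_i\varphi(\lambda_i)$ with $\varphi\in C^2(0,\infty)$. Letting $z\to v$ and then $\theta\to0$ shows that $\varphi''$ is bounded. The second derivative of (3) then jumps where a multiplier leaves zero, as it does for the classical ALM.

The conflict could be an artifact of one assumption, or of using a Bregman kernel at all. We therefore ask: *how fast can any multiplier method be if its penalties must be smooth?*

**Our contributions.** We answer this question for every order of smoothness $s$, every norm $\ell_q$ for the constraint violation, and every schedule $\{\eta_k\}$. For a constant schedule, the optimal dimension-free rates include the following. Entries with $q>s+1$ are sharp up to powers of $\ln T$.

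| Lipschitz derivative of the penalty | $q=2$ | $q=3$ | $q=4$ | $q=\infty$ |
|---|---|---|---|---|
| gradient ($s=1$) | $T^{-2}$ | $T^{-7/3}$ | $T^{-5/2}$ | $T^{-3}$ |
| Hessian ($s=2$) | none | $T^{-3/2}$ | $T^{-13/8}$ | $T^{-2}$ |
| third derivative ($s=3$) | none | none | $T^{-4/3}$ | $T^{-5/3}$ |

1. Our main result is a lower bound for all randomized methods of the form (2). The penalties may be nonseparable, may produce negative multipliers, and may change arbitrarily between steps. In the Euclidean norm, any prescribed modulus of continuity of the Hessian rules out every dimension-free rate.
2. For $q=s+1$, an accelerated BALM with a power kernel matches the lower bound for every schedule. In particular, the accelerated cubic ALM is optimal in $\ell_3$ among all methods with Lipschitz-Hessian penalties.
3. For $q>s+1$, a level method with the same subproblems matches the lower bound up to logarithms of $T$, with no dependence on $m$ or $n$.

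**Related work.** Hanzely, Richtárik and Xiao [9] showed that a triangle scaling exponent $\gamma$ gives Bregman gradient methods the rate $T^{-\gamma}$. Section 3 is a short adaptation of their idea and of the dual averaging scheme in [8].

Lower bounds for relatively smooth minimization are known for an adversarial kernel [10] and for the entropy [11]. They concern a gradient oracle and one kernel. We use the classical device of affine pieces with increasing offsets [12], which also underlies [11], and we randomize it as in [13]. The new difficulty is that for $s\ge2$ a method may add any convex quadratic to its penalty for free. We overcome it by hiding each relevant constraint among many slack ones. Our Euclidean result is an algorithmic relative of the failure of uniform second-order smoothing in Hilbert space [14, 15].

The exponents in the row $s=1$ are familiar. The case $q=2$ is Güler's rate. The others appear, for gradient oracles, in recent work on mismatched geometries [16, 17, 18]. That work combines level methods [19] with slowly moving centers of nested convex sets, such as the Steiner point [20]. Section 4 follows this strategy. Its new ingredient is a center that moves slowly in a Bregman divergence whose curvature blows up at the boundary. Finally, the power ALM of [21] uses penalties that are less smooth than the quadratic, which is the opposite regime to ours.

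Section 2 defines the model. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 2 Preliminaries: multiplier methods with smooth penalties

Fix $q\in[1,\infty]$, its conjugate exponent $p$, a radius $\rho>0$ and an integer $s\ge1$. An unmarked norm is Euclidean. Let $L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$ and $d(\lambda)=\inf_{x\in\mathcal X}L(x,\lambda)$.

**Assumption 1.** The set $\mathcal X$ is closed and convex, and $f$ is proper, closed, convex and coercive. Problem (1) has a solution and a Lagrange multiplier $\lambda^*$ with $\|\lambda^*\|_p\le\rho/2$.

Let $\mathcal B_\rho=\{z\ge0:\|z\|_p\le\rho\}$. For $x\in\mathcal X$ put

$$
\Phi(x)=\max_{z\in\mathcal B_\rho}L(x,z)=f(x)+\rho\|[Ax-b]_+\|_q,\qquad \mathcal E(x)=\Phi(x)-f^*.
$$

We have $f(x)-f^*\ge-\frac\rho2\|[Ax-b]_+\|_q$. Hence $\mathcal E(x)$ is within a factor 3 of $|f(x)-f^*|+\rho\|[Ax-b]_+\|_q$.

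Let $\mathcal P_s(\eta)$ be the class of convex $C^s$ functions $P:\mathbb R^m\to\mathbb R$ that satisfy, in operator norm,

$$
\|\nabla^sP(u)-\nabla^sP(u')\|\le s!\,\eta^s\|u-u'\|.
$$

The classical penalty with parameter $\eta$ belongs to $\mathcal P_1(\eta)$.

**Definition 1.** Fix positive numbers $\eta_0,\dots,\eta_{T-1}$. An *$s$-smooth method* knows $A$, $b$, $\mathcal X$ and $\rho$. At step $k$ it chooses $P_k\in\mathcal P_s(\eta_k)$, using previous answers and possibly randomness. It receives a solution $x_{k+1}$ of (2) and the value $f(x_{k+1})$. After $T$ steps it outputs any point $\hat x\in\mathcal X$.

The *minimax error* $\mathcal R$ is the infimum of the numbers $\varepsilon$ for which some method achieves $\mathcal E(\hat x)\le\varepsilon$ with probability at least $1/2$. This must hold on every instance satisfying Assumption 1, in every dimension, whichever solutions of (2) are returned.

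Throughout, we write

$$
r=1+\frac1s,\qquad \alpha=\frac1s+\frac rp=1+\frac2s-\frac{s+1}{sq},\qquad \Sigma=\sum_{k=0}^{T-1}\eta_k^{1/\alpha}.
$$

Both of our algorithms use the kernel $h(\lambda)=\frac1r\sum_i\lambda_i^r$ on $\mathbb R^m_+$. Up to an additive constant, its penalty (3) is

$$
P_{y,\eta}(u)=\frac1{(s+1)\eta}\sum_{i=1}^m\big[y_i^{1/s}+\eta u_i\big]_+^{s+1}.
$$

The $s$-th derivative is diagonal, with entries $s!\,\eta^{s-1}[y_i^{1/s}+\eta u_i]_+$. Thus $P_{y,\eta}\in\mathcal P_s(\eta)$. We write $(x^+,\lambda^+)=\mathrm{Step}(y,\eta)$ when $x^+$ solves (2) with this penalty and $\lambda^+=\nabla P_{y,\eta}(Ax^+-b)$.

We will repeatedly use the scalar formula

$$
D_\varphi(t',t)=(t'-t)^2\int_0^1(1-u)\,\varphi''\big(t+u(t'-t)\big)\,du. \tag{4}
$$

**Lemma 1.** Let $\lambda,v\ge0$ with $d(\lambda)$ finite, let $\theta\in(0,1]$, and let $(x^+,\lambda^+)=\mathrm{Step}((1-\theta)\lambda+\theta v,\eta)$. Then $d(\lambda^+)=L(x^+,\lambda^+)$, and for all $z\ge0$,

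$$
(1-\theta)d(\lambda)+\theta L(x^+,z)\le d(\lambda^+)+\frac{\theta^r}{\eta}D_h(z,v).
$$

*Proof.* The penalty is differentiable, so the optimality condition of (2) says that $x^+$ minimizes $L(\cdot,\lambda^+)$.

Put $y=(1-\theta)\lambda+\theta v$ and $\mu=(1-\theta)\lambda+\theta z$. Since $\lambda^+$ attains the maximum in (3),

$$
(1-\theta)d(\lambda)+\theta L(x^+,z)\le L(x^+,\mu)\le d(\lambda^+)+\frac1\eta D_h(\mu,y).
$$

The second derivative of $t^r/r$ is nonincreasing. By (4), adding the same nonnegative vector to both arguments cannot increase $D_h$. Therefore $D_h(\mu,y)\le D_h(\theta z,\theta v)=\theta^rD_h(z,v)$. ∎

## 3 Accelerated BALM with a power kernel

This section treats $q=s+1$, where $p=\alpha=r$. Powers of vectors are taken entrywise.

> **Algorithm 1: Accelerated power BALM**
>
> Start with $\lambda_0=v_0=0$ and $S_0=0$. For $k=0,\dots,T-1$:
>
> 1. Set $S_{k+1}=\big(\frac1r\sum_{j\le k}\eta_j^{1/r}\big)^r$, $w_k=S_{k+1}-S_k$ and $\theta_k=w_k/S_{k+1}$.
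> 2. Compute $(x_{k+1},\lambda_{k+1})=\mathrm{Step}\big((1-\theta_k)\lambda_k+\theta_kv_k,\ \eta_k\big)$.
> 3. Set $v_{k+1}=\big[\sum_{j\le k}w_j(Ax_{j+1}-b)\big]_+^s$.
>
> Output $\tilde x_T=S_T^{-1}\sum_{k<T}w_kx_{k+1}$.

**Theorem 1.** For $q=s+1$, Algorithm 1 satisfies $\mathcal E(\tilde x_T)\le2\rho^r/\Sigma^\alpha$.

*Proof.* Convexity of $t^r$ gives $w_k\le S_{k+1}^{1-1/r}\eta_k^{1/r}$, that is, $S_{k+1}\theta_k^r\le\eta_k$. Define

$$
\phi_k(z)=\sum_{j<k}w_jL(x_{j+1},z)-h(z).
$$

Its maximizer on $\mathbb R^m_+$ is $v_k$, so $\phi_k(z)\le\phi_k(v_k)-D_h(z,v_k)$ for $z\ge0$.

We claim that $\phi_k(v_k)\le S_kd(\lambda_k)$. This is clear for $k=0$. If it holds for $k$, Lemma 1 gives

$$
\phi_{k+1}(z)\le S_{k+1}\big[(1-\theta_k)d(\lambda_k)+\theta_kL(x_{k+1},z)\big]-D_h(z,v_k)\le S_{k+1}d(\lambda_{k+1}).
$$

Convexity and weak duality now yield $L(\tilde x_T,z)\le f^*+h(z)/S_T$. Maximizing over $\mathcal B_\rho$ gives $\mathcal E(\tilde x_T)\le r^{r-1}\rho^r/\Sigma^r$, and $r^{r-1}\le2$. ∎

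## 4 Further acceleration for weaker norms

This section treats $q>s+1$, so that $1\le p<r$. The multipliers now lie in a smaller ball than the one adapted to $h$. To exploit this, we replace the dual averaging point by a center of a localization set.

### 4.1 A slowly moving center

**Lemma 2.** Let $N\ge3$ be an integer and let $\nu=\lceil\ln N\rceil$. One can assign a point $v(K)\in K$ to every nonempty closed convex $K\subseteq\mathcal B_\rho$ so that the following holds. Along any sequence $K_0\supseteq K_1\supseteq\cdots$ of such sets, all but at most $N$ indices $k$ satisfy

$$
D_h\big(v(K_{k+1}),v(K_k)\big)\le1500\,s^2\nu^3\rho^rN^{-r/p}. \tag{5}
$$

*Proof.* By homogeneity, assume $\rho=1$. Put $\tau=N^{-1/p}$ and $\Delta=3s\nu\tau$.

*Construction.* Define $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and

$$
\psi''(t)=\frac1{t+\tau^{r-1}t^{2-r}},
$$

and let $\Psi(z)=\sum_i\psi(z_i)$. For $\xi\in[0,1]^m$, put

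$$
F_\xi(z)=\Psi(z)+\nu\sum_i\xi_i[z_i-\tau]_+,\qquad V_K(\xi)=\min_{z\in K}F_\xi(z).
$$

Let $z_K(\xi)$ be the unique minimizer. Draw the $\xi_i$ independently with density proportional to $(t(1-t))^\nu$, and set $v(K)=\mathbb E\,z_K(\xi)$.

We have $\psi'(t)\le s(t/\tau)^{r-1}$ on $[0,\tau]$ and $\psi'(t)\le s+\nu$ on $[\tau,1]$. Since $1\le p<r$, it follows that on $[0,1]$,

$$
\psi(t)\le(s+\nu)\tau^{1-p}t^p,\qquad [t-\tau]_+\le\tau^{1-p}t^p.
$$

As $\tau^{1-p}=N\tau$, we obtain $0\le V_K\le N\Delta$. The numbers $\mathbb EV_{K_k}$ are nondecreasing, so at most $N$ of their increments exceed $\Delta$.

Fix any other index $k$. Write $z,v$ for the minimizer and center of $K_k$, and $z',v'$ for those of $K_{k+1}$. The function $W=V_{K_{k+1}}-V_{K_k}$ satisfies $0\le W\le N\Delta$ and $\mathbb EW\le\Delta$.

*Movement in $D_\Psi$.* Optimality of $z$ gives $D_\Psi(z',z)\le W$. Since $1/\psi''$ is concave, (4) shows that $D_\Psi$ is jointly convex (see also [22]). Hence

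$$
D_\Psi(v',v)\le\mathbb ED_\Psi(z',z)\le\Delta. \tag{6}
$$

*Euclidean movement below $\tau$.* On $(0,\tau]$ we have $\psi''\ge1/(2\tau)$. Writing $\wedge$ for the minimum, this gives $D_\psi(t',t)\ge(t'\wedge\tau-t\wedge\tau)^2/(4\tau)$. By (6),

$$
\|\mathbb E(z'\wedge\tau-z\wedge\tau)\|\le\sqrt{4\tau\Delta}\le\Delta. \tag{7}
$$

*Euclidean movement above $\tau$.* Danskin's theorem gives $\nabla W=\nu([z'-\tau]_+-[z-\tau]_+)$. The density of $\xi_i$ vanishes at 0 and 1, so integration by parts yields

$$
\mathbb E\nabla W=-\mathbb E[WZ],\qquad Z_i=\frac{\nu(1-2\xi_i)}{\xi_i(1-\xi_i)}.
$$

The $Z_i$ are independent and symmetric. Jensen's inequality gives $\int_0^1(t(1-t))^\nu dt\ge6^{-\nu}$, so $\|Z_i\|_{L^\nu}\le6\nu$.

Let $u$ be a unit vector. Apply Khintchine's inequality, with constant $\sqrt\nu$, conditionally on the $|Z_i|$. The triangle inequality in $L^{\nu/2}$ then gives $\|u^\top Z\|_{L^\nu}\le6\nu^{3/2}$. Also,

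$$
\|W\|_{L^{\nu/(\nu-1)}}\le\Delta^{1-1/\nu}(N\Delta)^{1/\nu}\le e\Delta.
$$

By Hölder's inequality,

$$
\|\mathbb E([z'-\tau]_+-[z-\tau]_+)\|\le6e\sqrt\nu\,\Delta. \tag{8}
$$

*Conclusion.* Adding (7) and (8) gives $\|v'-v\|\le18\sqrt\nu\,\Delta$. By considering $t\le\tau$ and $t\ge\tau$ separately, we see that

$$
(t^r/r)''\le t^{r-2}\le2\tau^{r-1}\psi''(t)+\tau^{r-2}.
$$

Therefore (4) and (6) imply

$$
D_h(v',v)\le2\tau^{r-1}\Delta+162\,\nu\,\tau^{r-2}\Delta^2\le1500\,s^2\nu^3\tau^r.\qquad∎
$$

### 4.2 The level method

> **Algorithm 2: Level power BALM**
>
> The inputs are $\eta$, $N\ge3$ and a number of phases $Q$. Set $\theta=1/N$, $(\bar x,\bar\lambda)=\mathrm{Step}(0,\eta)$ and $U=\Phi(\bar x)$.
>
> At the start of each phase, set $c=(U+d(\bar\lambda))/2$ and $K_0=\mathcal B_\rho$. Then, for $k=0,\dots,2N-1$:
>
> 1. Compute $(x_{k+1},\lambda_{k+1})=\mathrm{Step}\big((1-\theta)\bar\lambda+\theta v(K_k),\ \eta\big)$.
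> 2. If $d(\lambda_{k+1})>d(\bar\lambda)$, set $\bar\lambda=\lambda_{k+1}$.
> 3. Set $K_{k+1}=\{z\in K_k:L(x_{k+1},z)\ge c\}$.
> 4. If $K_{k+1}$ is empty, choose convex weights with $\max_{z\in\mathcal B_\rho}\sum_{j\le k}w_jL(x_{j+1},z)\le c$. Set $\bar x=\sum_{j\le k}w_jx_{j+1}$ and $U=c$, and end the phase.
>
> Output $\bar x$.

The weights in line 4 exist by the minimax theorem. The dual values in line 2 are available by Lemma 1.

**Theorem 2.** Let $q>s+1$. For every schedule, Algorithm 2 with suitable inputs is an $s$-smooth method satisfying

$$
\mathcal E(\bar x)\le Cs^2\ln^9(eT)\,\frac{\rho^r}{\Sigma^\alpha},
$$

where $C$ is an absolute constant.

*Proof.* We always have $\Phi(\bar x)\le U$, so the gap $g=U-d(\bar\lambda)$ bounds $\mathcal E(\bar x)$. Lemma 1 with $\theta=1$ and $v=0$ shows that initially $g\le\rho^r/\eta$. Put

$$
\varepsilon_N=\frac{1500\,s^2\nu^3\rho^r}{\eta N^\alpha}.
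$$

A phase that ends in line 4 at least halves the gap. In any other phase, at least $N$ steps satisfy (5). At such a step, apply Lemma 1 with $z=v(K_{k+1})$. Since $L(x_{k+1},z)\ge c$ and $\alpha=r-1+r/p$, we obtain

$$
c-d(\lambda_{k+1})\le(1-\theta)\big(c-d(\bar\lambda)\big)+\theta\varepsilon_N,
$$

where $\bar\lambda$ is the point used in line 1. The remaining steps do not decrease $d(\bar\lambda)$. A phase that starts with gap $g$ therefore ends with $c-d(\bar\lambda)\le g/(2e)+\varepsilon_N$.

In both cases the new gap is at most $\frac34g+\varepsilon_N$. After at most $1+2NQ$ subproblems,

$$
\mathcal E(\bar x)\le(3/4)^Q\rho^r/\eta+4\varepsilon_N.
$$

Given a budget of $j$ subproblems, take $Q=\lceil11\ln(ej)\rceil$ and $N=\lfloor(j-1)/(2Q)\rfloor$. Since $\alpha\le3$,

$$
\mathcal E(\bar x)\le Cs^2\ln^6(ej)\,\frac{\rho^r}{\eta j^\alpha}. \tag{9}
$$

If this choice gives $N<3$, then $j$ is bounded by an absolute constant, and the initial step already satisfies (9).

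Finally, sort the schedule as $\eta_{(1)}\ge\dots\ge\eta_{(T)}$. Because $\sum_{j\le T}1/j\le\ln(eT)$, some $j$ satisfies $j\eta_{(j)}^{1/\alpha}\ge\Sigma/\ln(eT)$. Run the algorithm with $\eta=\eta_{(j)}$ on the $j$ steps with the largest parameters, and apply (9). ∎

## 5 A lower bound for all smooth penalties

We now show that no choice of penalties improves these rates. The idea is that a smooth penalty cannot react strongly to a violated constraint unless it also reacts to a slack one. A multiplier vector of bounded norm cannot react to very many slack constraints at once.

### 5.1 Two properties of smooth penalties

For a convex $C^1$ function $P$ and $\epsilon>0$, the Moreau envelope is

$$
P^\epsilon(a)=\min_u\Big\{P(u)+\frac{\|a-u\|^2}{2\epsilon}\Big\}.
$$

Its gradient $\mu=\nabla P^\epsilon(a)$ is the unique solution of $\mu=\nabla P(a-\epsilon\mu)$. If $\mu'=\nabla P^{\epsilon'}(a')$, monotonicity of $\nabla P$ gives

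$$
\epsilon\|\mu-\mu'\|\le\|a-a'\|+|\epsilon-\epsilon'|\,\|\mu'\|. \tag{10}
$$

Let $\omega$ be nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. We say that $P$ has the *$(s,\omega)$ reflection property* if, for all $u$ and $z$,

$$
D_P(u+z,u)\le2^sD_P(u-sz,u)+\|z\|\,\omega(\|z\|). \tag{11}
$$

**Lemma 3.** Let $P$ be convex and $C^1$.

(a) If $P\in\mathcal P_s(\eta)$, then (11) holds with $\omega(t)=s!(\eta t)^s$.

(b) If $\|\nabla^2P(u)-\nabla^2P(u')\|\le\varpi(\|u-u'\|)$ for a nondecreasing $\varpi$, then (11) holds with $s=1$ and $\omega(t)=t\varpi(2t)$.

(c) If $P$ satisfies (11), then so does every $P^\epsilon$.

*Proof.* The function $g(t)=D_P(u+tz,u)$ is convex and nonnegative, and $g(0)=0$.

(a) The derivative $g^{(s)}$ is Lipschitz with constant $s!\,\eta^s\|z\|^{s+1}$. This constant bounds the finite difference $\sum_{j=0}^{s+1}(-1)^j\binom{s+1}{j}g(1-j)$. For $j\ge1$ we have $0\le g(1-j)\le g(-s)$. The binomial coefficients with odd $j$ sum to $2^s$, which gives (11).

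(b) Taylor's formula gives

$$
g(1)-g(-1)=\int_0^1(1-t)\big(g''(t)-g''(-t)\big)dt\le\|z\|^2\varpi(2\|z\|).
$$

(c) Let $u=a-\epsilon\nabla P^\epsilon(a)$. Expanding the square gives

$$
D_{P^\epsilon}(a+z,a)=\min_{z'}\Big\{D_P(u+z',u)+\frac{\|z-z'\|^2}{2\epsilon}\Big\}.
$$

Write the minimizer for the displacement $-sz$ as $-sz'$. The proximal map is nonexpansive, so $\|z'\|\le\|z\|$. Use $z'$ as a candidate for the displacement $z$, and apply (11) to $P$:

$$
D_{P^\epsilon}(a+z,a)\le2^s\Big[D_P(u-sz',u)+\frac{s^2\|z-z'\|^2}{2\epsilon}\Big]+\|z\|\,\omega(\|z\|).
$$

The bracket equals $D_{P^\epsilon}(a-sz,a)$. ∎

**Lemma 4.** Let $P$ be convex and $C^1$. Fix vectors $z_0,\dots,z_k$, an interval $[\epsilon_0,\epsilon_1]\subset(0,\infty)$ and numbers $\Gamma,\tau>0$. Let $\mathcal M$ consist of all vectors

$$
\mu=\nabla P^\epsilon\Big(\sum_jw_jz_j\Big),\qquad w\in[0,1]^{k+1},\quad\epsilon\in[\epsilon_0,\epsilon_1],
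$$

that satisfy $\|\mu\|\le\Gamma$. Call a coordinate $i$ *heavy* if $|\mu_i|>\tau$ for some $\mu\in\mathcal M$.

(a) At most $C\prod_j(1+\|z_j\|)$ coordinates are heavy, where $C$ depends only on $k,\epsilon_0,\epsilon_1,\Gamma,\tau$.

(b) Suppose that $P$ is separable. Then any set of coordinates on which every $z_j$ is constant contains at most $2\Gamma^2/\tau^2$ heavy coordinates.

*Proof.* (a) By (10), the parameter box can be split into $C'\prod_j(1+\|z_j\|)$ cells, within each of which the members of $\mathcal M$ differ by at most $\tau/2$. Choose one member from each cell that has any. Every heavy coordinate exceeds $\tau/2$ in absolute value in one of the chosen vectors. Each of these vectors has at most $4\Gamma^2/\tau^2$ such coordinates.

(b) Write $P(u)=\sum_i\pi_i(u_i)$, and let $t$ be the common value of $\sum_jw_jz_j$ on the given set. There, $\mu_i>\tau$ holds exactly when $\pi_i'(t-\epsilon\tau)>\tau$. The sets $\{i:\pi_i'(u)>\tau\}$ increase with the scalar $u$. Those arising from $\mathcal M$ thus form a chain of sets of size at most $\Gamma^2/\tau^2$, and their union obeys the same bound. The case $\mu_i<-\tau$ is symmetric. ∎

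### 5.2 The hard instance

**Proposition 1.** Consider randomized methods whose $k$-th penalty is convex, $C^1$, and has the $(s,\omega_k)$ reflection property. For an integer $N\ge1$ and numbers $\sigma_0,\dots,\sigma_{T-1}>0$, put

$$
E=\frac{\rho N^{1/q}}{\|(\sigma_0^{-1},\dots,\sigma_{T-1}^{-1})\|_p},\qquad \delta_k=N\sigma_k\,\omega_k(2\sigma_k).
$$

Suppose that $16\sum_k\delta_k\le E$. If $m$ is large enough, then for every such method there is a problem $\min\{f(x):x\in\mathbb R^m,\ x\le0\}$ satisfying Assumption 1 on which $\mathcal E(\hat x)\ge E/2$ with probability at least $9/10$. Here each subproblem returns its solution of least norm.

*Proof.* **Step 1: construction.** Choose disjoint coordinate sets

$$
I_0,\,J_0,\,\dots,\,I_{T-1},\,J_{T-1},\,\{i_T\}
$$

uniformly at random, with $|I_k|=N$ and $|J_k|=M_k$. List each $I_k$ in random order. The sizes $M_k$ are fixed in Step 3, and $m_0$ denotes the total number of chosen coordinates. Define

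$$
a_k=\sigma_k\mathbf 1_{I_k}-2s\sum_{j\le k}\sigma_j\mathbf 1_{J_j}\quad(k<T),\qquad
a_T=-Ee_{i_T}-2s\sum_{j<T}\sigma_j\mathbf 1_{J_j}.
$$

Let $c_k=4\sum_{j<k}\delta_j$, so that $c_T\le E/4$. Let $\ell_k(\lambda)=c_k+a_k^\top\lambda$, and put

$$
\mu^\circ=\sum_{k<T}\frac{E}{N\sigma_k}\mathbf 1_{I_k},\qquad B=\|\mu^\circ\|+2,\qquad\epsilon_0=\frac E{4B^2},\qquad\beta=\max_{k\le T}\|a_k\|.
$$

Then $\|\mu^\circ\|_p=\rho$ and $\beta\ge E$. The numbers $B,\epsilon_0,\beta$ are not random, and the first two do not depend on the $M_k$. With $\chi(\lambda)=\frac\beta2(B^2-\|\lambda\|^2)$, define

$$
d_k(\lambda)=\min\{\chi(\lambda),\ell_0(\lambda),\dots,\ell_k(\lambda)\}-\frac{\epsilon_0}2\|\lambda\|^2,\qquad
f_k(x)=\max_{\lambda\in\mathbb R^m}\{d_k(\lambda)-\lambda^\top x\}.
$$

Each $d_k$ is finite and strongly concave. Hence $f_k$ is convex, differentiable and of superlinear growth, and its dual function is $d_k$. In particular, all subproblems are solvable. The instance is $f=f_T$.

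The point $a_T$ is feasible, and $d_T\le\ell_T$ gives $f^*\le f(a_T)\le c_T$. By Slater's condition, the unique maximizer $\lambda^*$ of $d_T$ on $\mathbb R^m_+$ is a Lagrange multiplier. By symmetry it is constant on each $I_k$.

Let $\lambda'=\lambda^*\wedge(c_T/E)\mu^\circ$. Then $\ell_k(\lambda')\ge\min\{\ell_k(\lambda^*),c_T\}$ for all $k$. Since $\ell_T(\lambda^*)\le c_T$ and $\|\lambda'\|\le\|\lambda^*\|$, we get $d_T(\lambda')\ge d_T(\lambda^*)$. Thus $\lambda'=\lambda^*$ and $\|\lambda^*\|_p\le\rho/4$, so Assumption 1 holds.

**Step 2: the truncated run.** Fix the random seed of the method. Consider the run in which query $k$ is answered using $f_k$. In this run, $P_k$ is determined by $a_0,\dots,a_{k-1}$, and $\hat x$ is determined by $a_0,\dots,a_{T-1}$.

Fix $k$ and write $P=P_k$. Let $\lambda$ be the unique maximizer of $d_k-P^*$, where $P^*$ is the convex conjugate. The minimizers of $f_k+P$ are exactly the points $x$ such that $\nabla P(x)=\lambda$ and $x$ is a supergradient of $d_k$ at $\lambda$. At these points, $f_k(x)=d_k(\lambda)-\lambda^\top x$. Suppose that

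$$
\ell_j(\lambda)>\min\{\chi(\lambda),\ell_k(\lambda)\}\qquad\text{for all }j>k. \tag{12}
$$

Then $d_T=d_k$ near $\lambda$, so $f$ and $f_k$ give the same answer. If (12) holds at every step, the truncated run coincides with the run on $f$.

If $\|\lambda\|>2B$, then $\chi(\lambda)\le-\frac32\beta\|\lambda\|<\ell_j(\lambda)$, so (12) holds. It remains to treat $\|\lambda\|\le2B$. The supergradient condition gives $x=a-\epsilon\lambda$, and hence

$$
\lambda=\nabla P^\epsilon(a),\qquad a=\sum_{j\le k}w_ja_j,\qquad w_j\in[0,1],\qquad\epsilon\in[\epsilon_0,\epsilon_0+\beta].
$$

**Step 3: the multipliers on $I_k$ are small.** Put

$$
\tau=\frac{\omega_k(2\sigma_k)}{1+2^{s+2}s},\qquad\Gamma=2B+\frac{(2s+1)\sigma_k}{\epsilon_0}.
$$

Let $i$ be the entry in a given position of the list $I_k$. We apply Lemma 4 twice with these constants.

First, use the vectors $a_0,\dots,a_{k-1},\,a_k-\sigma_ke_i$ and the interval $[\epsilon_0,\epsilon_0+\beta]$. These vectors determine $P$. Conditionally on them, $i$ is uniform over the coordinates outside their supports. Thus the probability that $i$ is heavy tends to zero as $m\to\infty$, uniformly over methods.

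Second, use the vectors $a_0,\dots,a_{k-1},\,a_k-(2s+1)\sigma_ke_i$ and the interval $[\epsilon_0,\epsilon_0+\sigma_k/\tau]$. In the last vector, $i$ cannot be distinguished from the elements of $J_k$. Conditionally on these vectors, $i$ is therefore uniform over a set of $M_k+1$ coordinates. The last vector has norm $O(\sqrt{M_k})$, so $i$ is heavy with probability $O(M_k^{-1/2})$. The implied constant depends on $M_0,\dots,M_{k-1}$, but not on $M_k$, the later sizes, $\beta$, $m$ or $P$. Choose $M_0,M_1,\dots$ successively so that this probability is at most $1/(20NT)$.

Suppose that $i$ is heavy in neither sense. Let $t=w_k\sigma_k$ and $a^0=a-te_i$, and put

$$
\lambda^0=\nabla P^\epsilon(a^0),\qquad\lambda^-=\nabla P^\epsilon(a^0-2st\,e_i).
$$

By (10), both vectors have norm at most $\Gamma$. Hence $|\lambda_i^0|\le\tau$. If $t=0$ or $\epsilon>\sigma_k/\tau$, then (10) gives $\lambda_i\le2\tau$.

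Otherwise we also have $|\lambda_i^-|\le\tau$. The convex function $g(u)=D_{P^\epsilon}(a^0+ue_i,a^0)$ then satisfies

$$
g(-2st)\le2st\,|g'(-2st)|=2st\,|\lambda_i^--\lambda_i^0|\le4st\tau.
$$

By convexity and Lemma 3(c),

$$
t(\lambda_i-\lambda_i^0)=tg'(t)\le g(2t)\le2^{s+2}st\tau+2t\,\omega_k(2\sigma_k).
$$

In all cases $\lambda_i\le3\omega_k(2\sigma_k)$. If no element of $I_k$ is heavy in either sense, we conclude that

$$
\sigma_k\sum_{i\in I_k}\lambda_i\le3\delta_k. \tag{13}
$$

**Step 4: the later pieces are inactive.** Let $F$ be the union of $\{i_T\}$ and all $I_j,J_j$ with $j>k$. By (13), for $j>k$,

$$
\ell_j(\lambda)-\ell_k(\lambda)\ge4\delta_k-3\delta_k-\beta\|\lambda_F\|.
$$

Given $a_0,\dots,a_k$, the vector $\lambda$ is fixed and $F$ is a uniform subset of the unused coordinates. When $\|\lambda\|\le2B$, the conditional mean of $\|\lambda_F\|^2$ is at most $4B^2m_0/(m-m_0)$. By Markov's inequality, $\beta\|\lambda_F\|<\delta_k$ with probability tending to one as $m\to\infty$. This gives (12).

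**Step 5: the output.** On the unit sphere $d_T\ge-2\beta$, so $f(\hat x)\ge\|\hat x\|-2\beta$. If $\|\hat x\|\ge3\beta$, then $\mathcal E(\hat x)\ge E-c_T\ge E/2$.

Suppose that $\|\hat x\|<3\beta$. Given $a_0,\dots,a_{T-1}$, the index $i_T$ is uniform over the unused coordinates. Thus $\hat x_{i_T}\ge-E/8$, except with probability at most $576\beta^2/(E^2(m-m_0))$.

At $\mu=\mu^\circ-e_{i_T}$ we have $\ell_k(\mu)=c_k+E$ for all $k\le T$. Since $\|\mu\|\le B-1$, we also have $\chi(\mu)\ge E$. Hence $d_T(\mu)\ge7E/8$, and

$$
f(\hat x)\ge d_T(\mu)-\mu^\top\hat x\ge\frac{7E}8-\rho\|[\hat x]_+\|_q-\frac E8.
$$

It follows that $\mathcal E(\hat x)\ge3E/4-c_T\ge E/2$.

Over all $k$ and $i$, the second application of Lemma 4 contributes failure probability at most $1/20$. For large $m$, all the other failures together contribute at most $1/20$. Averaging over the seed shows that some fixed instance has the required property. ∎

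### 5.3 Optimal rates

**Theorem 3.** If $q<s+1$, then $\mathcal R=\infty$. If $q\ge s+1$, then

$$
\frac1{64s}\ \le\ \mathcal R\cdot\frac{\big(\sum_{k=0}^{T-1}\eta_k^{1/\alpha}\big)^\alpha}{\rho^{1+1/s}}\ \le\ \begin{cases}2,&q=s+1,\\ Cs^2\ln^9(eT),&q>s+1.\end{cases}
$$

*Proof.* The upper bounds are Theorems 1 and 2.

For the lower bounds, apply Proposition 1 with $\omega_k(u)=s!(\eta_ku)^s$ and $\sigma_k=t\,\eta_k^{-1/(\alpha p)}$, where $t>0$. Put $C_s=16\cdot2^ss!$. Since $s\alpha-(s+1)/p=1$,

$$
16\sum_k\delta_k=C_sNt^{s+1}\Sigma,\qquad E=\rho N^{1/q}t\,\Sigma^{-1/p}.
$$

Choose $t$ to make these two quantities equal. Then

$$
E=C_s^{-1/s}\,N^{r/q-1/s}\,\frac{\rho^r}{\Sigma^\alpha},\qquad C_s^{1/s}\le32s.
$$

Taking $N=1$ gives the stated bound. If $q<s+1$, the exponent of $N$ is positive, so $E$ can be made arbitrarily large. ∎

In the Euclidean norm, much less than a Lipschitz Hessian is enough to destroy the rate.

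**Theorem 4.** Let $q=2$. Let $\varpi$ be positive and nondecreasing on $(0,\infty)$, with $\varpi(0+)=0$. If the convex penalties must satisfy $\|\nabla^2P_k(u)-\nabla^2P_k(u')\|\le\varpi(\|u-u'\|)$, then the minimax error is infinite for every $T$.

*Proof.* Fix $t>0$. Apply Lemma 3(b) and Proposition 1 with $\sigma_k=t/\sqrt N$. Then $E=\rho t/\sqrt T$, whereas $\delta_k=2t^2\varpi(4t/\sqrt N)\to0$ as $N\to\infty$. The proposition therefore applies for large $N$, and $t$ is arbitrary. ∎

**Discussion.** These bounds are specific to inequality constraints. For $s\ge2$, every convex quadratic belongs to $\mathcal P_s(\eta)$, so an equality constrained problem can be solved to any accuracy with one subproblem. The hard instance has $A=I$. For $s\ge2$, the lower bounds therefore also cover methods that add arbitrary quadratic proximal terms in $x$.

For general penalties, our proof needs a very large dimension, because $M_k$ grows with the product of the earlier sizes. For separable penalties, Lemma 4(b) applies to both uses in Step 3, and $M_k=\lceil40NT\Gamma^2/\tau^2\rceil$ suffices. Fix $s$, $q\ge s+1$, $\rho$ and a constant schedule, and take $N=1$. All parameters of the construction and their reciprocals are then bounded by powers of $T$. The lower bound for separable penalties thus already holds with $m$ polynomial in $T$.

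## 6 Conclusions

We have determined how the smoothness of the penalty limits the convergence rate of a multiplier method. With a fixed Hessian Lipschitz constant, the optimal exponent is $2-\frac3{2q}$ for $q\ge3$, and there is no dimension-free rate for $q<3$. Such smoothness is therefore compatible with the exponent 2 exactly when violation is measured in the maximum norm. Bregman subproblems with a power kernel attain every optimal exponent.

Our results count exactly solved subproblems under global bounds on the derivatives of the penalty. We have not addressed the cost of computing the center in Lemma 2. We also leave open whether the logarithms in Theorem 2 can be removed, and whether polynomial dimension suffices for the lower bound with nonseparable penalties.

## References

[1] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1976.

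[2] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

[3] M. Teboulle. Entropic proximal mappings with applications to nonlinear programming. *Math. Oper. Res.*, 1992.

[4] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 1993.

[5] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Math. Program.*, 1993.

[6] K. C. Kiwiel. On the twice differentiable cubic augmented Lagrangian. *J. Optim. Theory Appl.*, 1996.

[7] E. Laude. All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710, 2026.

[8] S. Yan and N. He. Bregman augmented Lagrangian and its acceleration. arXiv:2002.06315, 2020.

[9] F. Hanzely, P. Richtárik and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*, 2021.

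[10] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.

[11] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[12] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[14] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

[15] A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Math. USSR Sbornik*, 1973.

[16] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

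[17] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[18] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[19] C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.

[20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[21] K. A. Oikonomidis, A. Bodard, E. Laude and P. Patrinos. Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205, 2023.

[22] H. H. Bauschke and J. M. Borwein. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.
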